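# The Exact Sample Complexity of Preference Banzhaf Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference Banzhaf explains a prediction by keeping feature $i$ with probability $w_i$ and regressing the model output on the masks. For $d$ features and outputs bounded by $M$, its convergence theorem asks for order $\epsilon^{-2}M^2\sigma_{\max}^2d^3\gamma^4\log(4/\delta)$ samples, where $\sigma_i^2=w_i(1-w_i)$ and $\gamma^2=\sum_i\sigma_i^{-2}$. We determine how many samples this regression needs. Up to absolute constants, the answer is

$$\frac{M^2}{\epsilon^2}\Big(\gamma^2+\frac tp\Big)+\frac M\epsilon\,t\,b(t),\qquad t=\log\frac1\delta,\quad p=\min_i\min(w_i,1-w_i),$$

where $b$ is a function determined by the preferences. The upper bound holds for every $w$. The lower bound holds for every $w$ with $\sum_i\min(w_i,1-w_i)\ge2$, once $\epsilon/M$ and $\delta$ are below an absolute constant. The second term comes from masks in which many unlikely features coincide. Because of it, regression can need polynomially more samples than Monte Carlo averaging of the same masks.

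## 1 Introduction

Feature attribution explains a prediction by assigning a score to each input feature. Many attribution methods treat the model as a cooperative game and estimate the scores by linear regression on random coalitions [2, 3]. Each coalition costs a model evaluation, so the convergence rate of the regression sets the price of a reliable explanation.

The Banzhaf value [4] lets each feature join a coalition with probability $1/2$, and weighted Banzhaf values [5] use another common probability. Preference Banzhaf [1] gives each feature its own probability:

$$\psi_i=\sum_{S\subseteq[d]\setminus\{i\}}\ \prod_{j\in S}w_j\prod_{j\notin S\cup\{i\}}(1-w_j)\ \big[v(S\cup\{i\})-v(S)\big].\tag{1}$$

Theorem 3 of [1] states that least squares recovers $\psi$ to Euclidean error $\epsilon$, with probability $1-\delta$, from

$$n=\Omega\big(\epsilon^{-2}M^2\sigma_{\max}^2\,d^3\gamma^4\log(4/\delta)\big)\tag{2}$$

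samples. We take $M$ to be a bound on $|v|$.

A Gaussian approximation suggests replacing (2) by $M^2\epsilon^{-2}(\gamma^2+t/p)$. This guess is false in general. The game is bounded, but its best linear fit can be large on unlikely masks, and a few such masks can dominate the error. We measure this effect exactly. The contributions are:

- An upper bound for the unmodified estimator of [1], with or without intercept, for all preferences. It is smaller than (2) by a factor of order at least $d^4$.
- A matching lower bound for each individual preference vector satisfying a mild nondegeneracy condition, with no logarithmic gap.
- Closed forms for several families of preferences. In one of them regression needs $\Theta(d^{5/2}/\log^{3/2}d)$ samples while averaging needs $O(d^2)$.

## 2 Related Work

### 2.1 Model-Agnostic Explanations

LIME [2] fits a linear surrogate to perturbed inputs. GLIME [6] absorbs the locality kernel into the sampling distribution, and [1] derives (2) by following its convergence proof. Koriche et al. [7] analyze linear explanations under equally biased coordinates and note that their dependence on the bias is not tight.

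### 2.2 Game-Theoretic XAI

The index (1) and its least-squares characterization appear in Marichal and Mathonet [8]. Sharper estimation bounds than (2) are known for a fixed common probability. Maximum Sample Reuse [9] uses $O(M^2\epsilon^{-2}d\log(d/\delta))$ samples. Li, Yu and Low [10] obtain $O(M^2\epsilon^{-2}d\log(1/\delta))$ for averaging estimators.

Among regression estimators, Kernel Banzhaf [11] treats $w_i=1/2$. Its guarantee is relative to the mean squared residual, and for bounded games it gives $O(d\log(d/\delta)+M^2d/(\delta\epsilon^2))$ samples. The regression-adjusted estimator of [12] also has a guarantee with a factor $1/\delta$. Liu et al. [13] give a first-order expansion of the mean squared error of least-squares estimators of probabilistic values. These results do not determine the high-probability error of regression under unequal preferences.

### 2.3 Least Squares with Random Design

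General analyses [14, 15, 16] control the prediction error. Converting it to coefficient error gives $d/p$ in place of $\gamma^2$, which can lose a factor of order $d$. Least squares is also known to be suboptimal on specially constructed distributions [17, 18].

We use two ideas from this literature. Cheng and Montanari [19] add samples one at a time while withdrawing a population regularizer, which makes the resolvent nearly a martingale. We apply such an interpolation to the coefficient error. Chang, Kuchibhotla and Rinaldo [20, Remark 2] observe that the bias under misspecification is a covariance with the leverage, and is small for independent coordinates. The same mechanism controls our drift term.

## 3 Method

### 3.1 Definition

Fix $w\in(0,1)^d$ and a game $v:\{0,1\}^d\to[-M,M]$. The mask $m$ has independent entries $m_i\sim\mathrm{Ber}(w_i)$, and $z_i=m_i-w_i$. Put $p_i=\min(w_i,1-w_i)$, order the features so that $p=p_1\le\dots\le p_d$, and let $L=\log(1/p)$.

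We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Let $\mathcal A=\{a\in[-1,1]^d:\sum_ia_i^2\sigma_i^2\le1\}$. For real $q,t\ge1$, define

$$G(q)=\Big(\sum_{i\le\min(d,\lceil q/L\rceil)}p_i^{-2}\Big)^{1/2},\qquad R(q)=1+\max_{a\in\mathcal A}\|a^Tz\|_q,\qquad b(t)=\sup_{1\le q\le t}\frac{G(q)R(q)}q.\tag{3}$$

Informally, an event of probability $e^{-q}$ can put about $q/L$ of the most skewed features in their unlikely state. Then $G(q)$ measures how strongly such a mask pulls on the coefficients, and $R(q)$ measures how large its residual can be. At confidence $1-e^{-t}$ we must allow for $t/q$ such masks.

### 3.2 Approximation with Linear Regression

For a function $\varphi$ of the mask, let $\partial_i\varphi=\varphi|_{m_i=1}-\varphi|_{m_i=0}$. Averaging over $m_i$ gives

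$$E[z_i\varphi]=\sigma_i^2\,E[\partial_i\varphi].\tag{4}$$

Hence $\psi_i=E[\partial_iv]$ is the population regression coefficient of $z_i$, as in [1, 8].

Let $\hat\psi$ be the slope vector of the least-squares regression of $v$ on $z$ over $n$ independent masks. All results hold both with and without an intercept.

The *sample complexity* $n^*(\epsilon,\delta)$ is the least $n_0$ with the following property. For every $n\ge n_0$ and every game bounded by $M$, with probability at least $1-\delta$ the regression has a unique solution and $|\hat\psi-\psi|\le\epsilon$.

### 3.3 Convergence to True Value

Define the rate

$$\mathcal E(n,t)=\sqrt{\frac{\gamma^2+t/p}{n}}+\frac{t\,b(t)}n .$$

**Theorem 1. Convergence of Preference Banzhaf Regression.** *Let $t\ge1$ and $n\ge C(\gamma^2+t\,b(t))$. For every game bounded by $M$, with probability at least $1-e^{-t}$ the solution is unique and $|\hat\psi-\psi|\le CM\,\mathcal E(n,t)$.*

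The next result shows that this rate is attained.

**Theorem 2. Matching Lower Bound.** *Suppose $\sum_ip_i\ge2$, $t\ge C$ and $n\ge C(\gamma^2+t\,b(t))$. There is a game bounded by $M$ for which, with probability greater than $e^{-t}$, the solution is unique and $|\hat\psi-\psi|\ge cM\,\mathcal E(n,t)$.*

Together they give our main result.

**Theorem 3. Exact Sample Complexity.** *Let $t=\log(1/\delta)\ge1$, $0<\epsilon\le M$, and*

$$N=\frac{M^2}{\epsilon^2}\Big(\gamma^2+\frac tp\Big)+\frac M\epsilon\,t\,b(t).\tag{5}$$

*For every $w$, $n^*(\epsilon,\delta)\le CN$. If $\sum_ip_i\ge2$, $\epsilon\le cM$ and $\delta\le c$, then also $n^*(\epsilon,\delta)\ge cN$.*

All proofs are in the Appendix.

## 4 Evaluation of the Rate

### 4.1 General Preferences

Appendix B.4 shows that every $w$ satisfies

$$\frac1p\le b(t)\le C\gamma^2,\qquad b(t)\le\frac Cp\Big(1+\frac1{\sqrt L}\min\Big\{\frac{\sqrt t}{\log(et)},\frac1{\sqrt{pL}}\Big\}\Big).\tag{6}$$

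In particular $N\le CM^2\epsilon^{-2}\gamma^2t$. Since $\sigma_{\max}^2\gamma^2\ge d$, even this weakened bound improves (2) by a factor of order $d^4$. By (6), the first term of (5) alone gives the order of $N$ whenever $\delta\ge p$, or $t^{3/2}\le p\gamma^2$, or $\epsilon\le M\sqrt p$.

### 4.2 One Skewed Feature and Many Skewed Features

**Corollary 4. Closed Forms.**

*(a) If $p_i=1/2$ for all $i\ge2$, then $N\asymp M^2\epsilon^{-2}(d+t/p)$.*

*(b) If at least $1/(2p)$ features have $p_i\le2p$, then*

$$N\asymp\frac{M^2}{\epsilon^2}\Big(\gamma^2+\frac tp\Big)+\frac M\epsilon\cdot\frac t{pL}\sqrt{\min\Big\{\frac tL,\frac1p\Big\}}.$$

Part (a) shows that the cost of one skewed feature is added to the dimension and does not multiply it. Part (b) covers all weighted Banzhaf values with $dp\ge2$, as well as decaying preferences such as $w_i=1/(i+1)$.

### 4.3 Regression versus Averaging

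The second term in (5) is caused by least squares itself. The standard Monte Carlo estimator avoids it using the same masks.

**Proposition 5. Convergence of Averaging.** *Let $\tilde\psi_i$ be the sample mean of $v\,z_i/\sigma_i^2$. If $t\ge1$ and $n\ge t/p$, then $|\tilde\psi-\psi|\le CM\sqrt{(\gamma^2+t/p)/n}$ with probability at least $1-e^{-t}$.*

For example, let $d$ be large, $w_i=2/d$, $\delta=e^{-d}$, and let $\epsilon/M$ be a small constant. Averaging needs $O(d^2)$ samples. By Theorem 3 and Corollary 4(b), regression needs $\Theta(d^{5/2}/\log^{3/2}d)$.

## 5 Conclusion

We have determined the sample complexity of Preference Banzhaf regression up to absolute constants, separately for each nondegenerate preference vector. It consists of a Gaussian term and a term caused by coincidences of unlikely features. The second term can dominate when many preferences are skewed and high confidence is required.

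## 6 Limitations and Future Directions

The constants are not optimized, and we report no experiments. The lower bound assumes $\sum_ip_i\ge2$. Some such condition is needed, since for $d=1$ the regression with intercept is exact whenever it is unique. For general $w$, the function $R$ is given by a maximization over $d$ variables. Finally, the lower bound concerns least squares on independent masks drawn from $w$, and other sampling schemes may do better.

## A Auxiliary Results

### A.1 Conventions and Cited Inequalities

Replacing $m_i$ by $1-m_i$ only changes the signs of $z_i,\psi_i,\hat\psi_i$. We therefore assume $w_i=p_i$, and by scaling $M=1$.

If there is an intercept, append the coordinate $z_0=1$ and put $\sigma_0=1$. Let $\bar d\in\{d,d+1\}$ be the number of coordinates. For $a\in\mathbb R^d$, the product $a^Tz$ still involves only the features. Define

$$\Sigma=E[zz^T]=\mathrm{diag}(\sigma_i^2),\qquad\theta=\Sigma^{-1}E[zv],\qquad r=v-\theta^Tz,\qquad N_s=\gamma^2+s/p.$$

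Then $\theta_i=\psi_i$ for $i\ge1$, $E[zr]=0$, $|\theta_i|\le2$ and $\theta^T\Sigma\theta\le1$. The design matrix $Z$ has rows $z^{(k)}$, and $Z_I$ denotes its columns in $I$. The coefficient error, including any intercept, is $(Z^TZ)^{-1}\sum_kz^{(k)}r^{(k)}$. We use freely that

$$p_i/2\le\sigma_i^2\le p_i,\quad\|\Sigma^{-1}\|\le2/p,\quad\operatorname{tr}\Sigma^{-1}\le2\gamma^2,\quad\bar d\le\gamma^2,\quad i/p_i\le\gamma^2,\quad b(t)\ge1/p,$$

and that $\lceil q/L\rceil\le3q$ for $q\ge1$.

Besides the inequalities of Hoeffding, Chernoff, Bennett, Azuma, Doob and Paley–Zygmund, we use four published results.

- **Kearns–Saul** (proved in [21]). $Ee^{\lambda z_i}\le\exp\big(\lambda^2\frac{1-2p_i}{4\log((1-p_i)/p_i)}\big)$, read by continuity at $p_i=1/2$. This is at most $\exp(\lambda^2/(4\log(1/p_i)))$.
- **Talagrand** [22, Theorem 5.2.16]. Let $\varphi$ be a convex $\ell$-Lipschitz function of independent variables, each with values in an interval of length one. Then $P(\varphi>E\varphi+C\ell\sqrt s)\le e^{-s}$ for $s\ge1$.
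- **Decoupling** [22, Section 6.1]. For independent centered $z_i$, an independent copy $z'$ and $q\ge1$, we have $\|\sum_{i\ne l}A_{il}z_iz_l\|_q\le4\|\sum_{i,l}A_{il}z_iz'_l\|_q$.
- **Hoffmann-Jørgensen** [23, Proposition 6.7]. A sum $S$ of independent symmetric variables bounded by one satisfies $P(|S|>2s+1)\le4P(|S|>s)^2$.

### A.2 Moment Bounds

**Lemma 1.** *Let $q\ge1$ and $f\in\mathbb R^d$.*

*(a) $\|f^Tz\|_q\le C\sqrt q\,|f|$ and $\|f^Tz\|_q\le C\sqrt{q/(pL)}\,\|f^Tz\|_2$.*

*(b) $R(q)\le C\min\{q/\log(eq),\sqrt{q/(pL)}\}$.*

*(c) Doubling the argument of $G$, $R$ or $b$ multiplies its value by at most $C$.*

*(d) If $f$ is supported on $\{i:p_i\le2p^{2/3}\}$, then $\|f^Tz\|_q\le CG(q)(\sum_if_i^2p_i^2)^{1/2}$.*

*(e) $R(q)\le C\sqrt q\,b(q)^{1/3}$.*

*Proof.* The Kearns–Saul inequality gives

$$\|f^Tz\|_q^2\le Cq\sum_if_i^2/\log(1/p_i).\tag{7}$$

This implies (a), since $p_i\log(1/p_i)\ge cpL$, and hence the second bound in (b). For $a\in\mathcal A$, Bennett's inequality gives $Ee^{\lambda|a^Tz|}\le2\exp(e^\lambda)$ for $\lambda>0$. Taking $\lambda=\log(eq)$ and using $|x|^q\le(q/\lambda)^qe^{\lambda|x|}$ gives the first bound in (b).

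(c) The claim for $G$ follows from the ordering of the $p_i$. For $a\in\mathcal A$, let $S=a^T(z-z')$. The Hoffmann-Jørgensen and Markov inequalities give

$$P(|S|>2s+1)\le4s^{-q}\|S\|_q^q\,P(|S|>s).$$

Integrating against $2qs^{2q-1}ds$ yields $\|S\|_{2q}\le1+6\|S\|_q$. Hence $\|a^Tz\|_{2q}\le\|S\|_{2q}\le12R(q)$. The claim for $b$ follows from those for $G$ and $R$.

(d) Normalize $\sum f_i^2p_i^2=1$ and put $k=\lceil q/L\rceil$. The terms with $i\le k$ contribute at most $G(q)$, by Cauchy–Schwarz. On the support of $f$ we have $\log(1/p_i)\ge\max\{\log2,\frac23L-\log2\}\ge L/3$. By (7), the remaining terms, if any, contribute at most $C\sqrt{q/L}/p_k\le CG(q)$.

(e) Put $b=b(q)$ and split $a\in\mathcal A$ at the threshold $\pi=b^{-2/3}\le p^{2/3}$. The part with $p_i>\pi$ has $\sum a_i^2\le2/\pi$, and the other part has $\sum a_i^2p_i^2\le2\pi$. Parts (a) and (d) give

$$R(q)\le C\sqrt q\,b^{1/3}+Cb^{-1/3}G(q).$$

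Substitute $G(q)\le qb/R(q)$ and solve the quadratic inequality. ∎

The next lemma bounds moments of a product while retaining its second moment as a factor.

**Lemma 2.** *Let $F$ be a matrix with $\bar d$ columns $F_i$, and put $U=|Fz|$ and $\mu=\max_i|F_i|$. Suppose $|\rho|\le5(1+|a^Tz|)$ for some $a\in\mathcal A$. For every integer $j\ge2$,*

$$E(U|\rho|)^j\le C^j\,E[U^2]\,\big[(\|U\|_{2j}+\mu)R(2j)\big]^{j-2}.$$

*If $|\rho|\le1$, the factor $R(2j)$ can be omitted.*

*Proof.* For an integer $l\ge0$, write $EU^{2l+2}=\sum_iE[z_i\langle F_i,Fz\rangle U^{2l}]$. The derivative of $y\mapsto y|y|^{2l}$ has norm at most $(2l+1)|y|^{2l}$. By (4), the term $i\ge1$ is therefore at most $(2l+1)\sigma_i^2|F_i|^2E(U+\mu)^{2l}$. The intercept term is at most $\frac12|F_0|^2EU^{2l}+\frac12EU^{2l+2}$. Since $EU^2=\sum_i\sigma_i^2|F_i|^2$, we get

$$EU^{2l+2}\le2(2l+1)\,E[U^2]\,E(U+\mu)^{2l}.\tag{8}$$

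Next put $W=a^Tz$. For $f\in\mathbb R^d$, two applications of (4) give

$$E[(f^Tz)^2W^{2j}]=\sum_if_i^2E[z_i^2W^{2j}]+\sum_{i\ne l}f_if_l\sigma_i^2\sigma_l^2\,E[\partial_i\partial_lW^{2j}].$$

We have $|W|\le|W-a_iz_i|+1\le|W|+2$, and the middle expression is independent of $z_i$. Hence $E[z_i^2W^{2j}]\le\sigma_i^2E(|W|+2)^{2j}$. For the second sum we use

$$|\partial_i\partial_lW^{2j}|\le4j^2|a_ia_l|(|W|+2)^{2j-2},\qquad\Big(\sum_i|f_ia_i|\sigma_i^2\Big)^2\le E(f^Tz)^2.$$

Thus $E[(f^Tz)^2W^{2j}]\le C^jE[(f^Tz)^2]R(2j)^{2j}$. Adding an intercept to $f^Tz$ costs a factor of two. Summing over the rows of $F$ gives

$$E[U^2\rho^{2j}]\le C^jE[U^2]R(2j)^{2j}.\tag{9}$$

Finally, $E(U|\rho|)^j\le(EU^{2j-2})^{1/2}(E[U^2\rho^{2j}])^{1/2}$. Apply (8) with $l=j-2$, then (9), and use $R(2j)^2\le Cj^2\le C^j$. If $|\rho|\le1$, replace (9) by $E[U^2\rho^{2j}]\le EU^2$. ∎

We also need a Rosenthal-type martingale inequality (compare [24]) that separates total from directional variance.

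**Lemma 3.** *Let $X_1,\dots,X_n$ be bounded vector martingale differences with partial sums $S_k$, and let $q\ge1$ be an integer. Suppose that, conditionally on the past and for every unit vector $u$,*

$$E|u^TX_k|^j\le Vj!\,\beta^{j-2}\quad(2\le j\le q),\qquad E|X_k|^{2j}\le\Gamma j!\,A^{j-1}\quad(1\le j\le q).$$

*Then $\max_k|S_k|^2\le C(n\Gamma+nqV+qA+q^2\beta^2)$ with probability at least $1-e^{-q}$.*

*Proof.* Write $|S_k|^2=|S_{k-1}|^2+\zeta$, where $\zeta=2\langle S_{k-1},X_k\rangle+|X_k|^2$. Conditionally on the past, $E\zeta\le\Gamma$, and for $2\le j\le q$,

$$E|\zeta|^j\le j!\,\big(4^j|S_{k-1}|^jV\beta^{j-2}+2^j\Gamma A^{j-1}\big).$$

Let $y\ge\max\{\|S_{k-1}\|_{2q}^2,\,4qA,\,64q^2\beta^2\}$. The binomial theorem and $\binom qj\le q^j/j!$ give

$$E|S_k|^{2q}\le y^q\Big[1+\sum_{j\ge1}\frac{(2q)^j\Gamma A^{j-1}}{y^j}+\sum_{j\ge2}\frac{(4q)^jV\beta^{j-2}}{y^{j/2}}\Big]\le y^q\Big[1+\frac{4q\Gamma+32q^2V}y\Big].$$

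This is at most $(y+4\Gamma+32qV)^q$. By induction, $\|S_n\|_{2q}^2\le4qA+64q^2\beta^2+n(4\Gamma+32qV)$. Apply Doob's inequality to $|S_k|^{2q}$. ∎

### A.3 The Design Matrix

**Lemma 4.** *If $s\ge1$ and $n\ge CN_s$, then $n\Sigma/3\preceq Z^TZ\preceq3n\Sigma$ with probability at least $1-e^{-s}$.*

*Proof.* We may assume that $s$ is an integer. Let $X=Z\Sigma^{-1/2}$, with columns $X_i$. By Chernoff's inequality, $|X_i|^2\in[n/2,2n]$ except with probability $2e^{-n\sigma_i^2/8}$. For the intercept this holds surely. Since $np_i\ge C(i+s)$, the failure probabilities sum to at most $e^{-s}/2$.

Apply Gram–Schmidt in increasing order of the indices, choosing a new orthonormal vector by a fixed rule if a column is dependent. This gives $X=Q(\Lambda+U)$, with $\Lambda$ nonnegative diagonal and $U$ strictly upper triangular. Here $U_{li}=Q_l^TX_i$, and $Q_l$ depends only on the columns up to $l$. For fixed unit vectors $u,f$,

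$$u^TUf=\sum_if_i\Big\langle\sum_{l<i}u_lQ_l,\,X_i\Big\rangle.$$

Expose the columns in order and apply Hoeffding's lemma. If $f$ is supported on $\{i\ge i_0\}$, this variable is sub-Gaussian with variance proxy $1/(2p_{i_0})$.

Partition the features into the blocks $I_0=[1,s]$ and $I_j=(2^{j-1}s,2^js]$, truncated at $d$. The submatrix $U_{I_j}$ has at most $2^js$ columns and at most $2^js$ nonzero rows. A union bound over two $1/4$-nets, each of size at most $9^{2^js}$, gives

$$\|U_{I_j}\|^2\le C2^js/p_{\min I_j}$$

except with probability $e^{-2^js}/4$. For $j\ge1$, the right side is at most $C\sum_{i\in I_{j-1}}1/p_i$. So, except with probability $e^{-s}/2$,

$$\|U\|^2\le\sum_j\|U_{I_j}\|^2\le CN_s\le n/100.$$

Then $\Lambda_{ii}^2=|X_i|^2-|U_i|^2\in[0.49n,2n]$. All singular values of $X$ therefore lie in $[0.6\sqrt n,1.6\sqrt n]$. ∎

The next proof uses Gaussian smoothing, as in the PAC-Bayesian arguments of [15, 17].

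**Lemma 5.** *Let $I$ be a set of features, $Y$ a fixed matrix, and $\kappa$ a diagonal matrix with entries in $[0,1]$. For $s\ge1$ and any number of rows of $Z$, with probability at least $1-e^{-s}$,*

$$\|\kappa Z_I^TY\|^2\le C\Big[\|Y\|_F^2+\|Y\|^2\Big(s+\sum_{i\in I}\kappa_i^2p_i\Big)\Big].$$

*Proof.* Normalize $\|Y\|=1$, call the bracket $\bar s$, and put $\Lambda=\kappa Z_I^TY$. For fixed $y$ with $|y|\le3$, the function $|\kappa Z_I^Ty|$ is convex and 3-Lipschitz in the entries of $Z_I$. Its second moment is at most $9\bar s$. By Talagrand's inequality, it exceeds $C_0\sqrt{\bar s}$ with probability at most $e^{-5\bar s}$, for an absolute $C_0$.

Let $g\sim\mathcal N(0,\mathrm{Id}/\bar s)$ be independent of $Z$, and define

$$\mathcal B=\{x:\ |Yx|\le3,\ |\Lambda x|>C_0\sqrt{\bar s}\}.$$

By Fubini's theorem, $E\,P_g(g\in\mathcal B)\le e^{-5\bar s}$.

Suppose $|\Lambda u|>C_0\sqrt{\bar s}$ for some unit $u$. The event $|Yg|\le2$ has probability at least $3/4$, and on it one of $u\pm g$ lies in $\mathcal B$. So $P_g(u+g\in\mathcal B)\ge3/8$. The likelihood ratio of $u+g$ to $g$ has second moment $e^{\bar s}$, so Cauchy–Schwarz gives $P_g(g\in\mathcal B)\ge e^{-\bar s}/8$. By Markov's inequality, this occurs with probability at most $8e^{-4\bar s}\le e^{-s}$. ∎

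Lemma 4 still allows the inverse Gram matrix to mix features with very different preferences. The following lemma limits that mixing. Put

$$T=\mathrm{diag}\big(\min\{\sigma_i^2,p^{2/3}\}\big).$$

**Lemma 6.** *Let $s\ge1$, $n\ge CN_s$ and $\lambda\ge0$. Let $H=\lambda\Sigma+Z^TZ$, where $Z$ has any fixed number of rows. Outside an event of probability at most $e^{-s}$, the inequality $H\succeq n\Sigma/8$ implies both of the following.*

*(a) $\|nTH^{-1}\|\le C$.*

*(b) For $J=\{i\ge1:p_i<\sqrt p\}$, the off-diagonal part of $n\Sigma_J(H^{-1})_{JJ}$ has norm at most $1/10$.*

*Proof.* For a set of features $I$, let $\bar I$ contain all other coordinates. Define $Y^I=Z_{\bar I}(H_{\bar I\bar I})^{-1}$ if $H_{\bar I\bar I}\succeq n\Sigma_{\bar I}/8$, and $Y^I=0$ otherwise. Then $Y^I$ is independent of $Z_I$, and

$$(Y^I)^TY^I\preceq8\Sigma_{\bar I}^{-1}/n.\tag{10}$$

When $H\succeq n\Sigma/8$, block inversion gives

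$$(H^{-1})_{I\bar I}=-(H^{-1})_{II}Z_I^TY^I.\tag{11}$$

*Diagonal blocks.* Fix $\pi\in\{p,\sqrt p\}$. Let $J=\{i\ge1:\pi\le p_i<\sqrt\pi\}$ and $\Xi=n\Sigma_J(H^{-1})_{JJ}$. Note that $\sum_{i\in J}p_i\le\pi\gamma^2$.

For $I\subseteq J$, let $Y$ consist of the columns of $Y^I$ indexed by $J\setminus I$. By (10), $\|Y\|^2\le16/(n\pi)$ and $\|Y\|_F^2\le8\gamma^2/n$. Put $\eta=10^{-3}$ and call $I$ bad if $\|Z_I^TY\|>\eta$. By Lemma 5, each $I$ is bad with probability at most $\eta e^{-s}/4$, provided $n/N_s$ is large enough. By Markov's inequality, except with probability $e^{-s}/4$, at most a fraction $\eta$ of the subsets of $J$ are bad.

The off-diagonal part $\Xi^{\rm off}$ equals four times the average over $I\subseteq J$ of the blocks $\Xi_{I,J\setminus I}$, padded with zeros. Every such block has norm at most $\|\Xi\|$. By (11), its norm is at most $\eta\|\Xi\|$ unless $I$ is bad. Hence $\|\Xi^{\rm off}\|\le8\eta\|\Xi\|$. The diagonal entries of $\Xi$ lie in $[0,8]$, so $\|\Xi\|\le9$ and $\|\Xi^{\rm off}\|\le1/10$. Taking $\pi=p$ proves (b).

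*Full rows.* Let $\kappa_i=\min\{1,\sqrt p/\sigma_i^2\}$, so that $\sum_i\kappa_i^2p_i\le2p\gamma^2$. By Lemma 5 and (10),

$$\|\kappa Z_J^TY^J\|^2\le CN_s/n\le1$$

except with probability $e^{-s}/4$. By (11), the rows $J$ of $nH^{-1}$ are

$$\Sigma_J^{-1}\Xi\,[\mathrm{Id},\,-Z_J^TY^J]=\Xi^T\Sigma_J^{-1}[\mathrm{Id},\,-Z_J^TY^J].$$

There are three groups of rows.

- For $\pi=p$, we have $\kappa_i=1$ on $J$. The first expression and $T\preceq\Sigma$ bound these rows of $nTH^{-1}$ by 18.
- For $\pi=\sqrt p$, we have $\sigma_i^{-2}\le2\kappa_i/\sqrt p$ on $J$. The second expression bounds these rows of $nH^{-1}$ by $36p^{-1/2}$.
- The remaining coordinates have $\sigma_i^2\ge p^{1/4}/2$. Since $\|n\Sigma^{1/2}H^{-1}\Sigma^{1/2}\|\le8$, these rows of $nH^{-1}$ have norm at most $16p^{-5/8}$.

As $\|T\|\le p^{2/3}$, this proves (a). In total we excluded four events of probability at most $e^{-s}/4$. ∎

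**Lemma 7.** *Let $t\ge1$ and let $F$ be a fixed symmetric matrix with $0\preceq F\preceq8\Sigma^{-1}$. If $t>L$, assume also $\|TF\|\le C$. Put $\bar G(q)=G(q)+\sqrt q\,p^{-2/3}$. Then, for unit $u$ and $1\le q\le8t$,*

$$E(u^TFz)^2\le C/p,\qquad E|Fz|^2\le C\gamma^2,\qquad\max_i|F_i|\le C/p,$$

$$\|u^TFz\|_q\le C\bar G(q),\qquad\|Fz\|_q\le C\big(\bar G(q)+p^{-1/6}\gamma\big).$$

*Proof.* The first line follows from $F\Sigma F\preceq64\Sigma^{-1}$ and $\|F\|\le16/p$. In the second line the intercept contributes at most $C/p\le CG(q)$, so we omit it from now on.

*One direction.* If $t\le L$, Lemma 1(a) gives $\|u^TFz\|_q\le C/p$. If $t>L$, put $f=Fu$, so that $|Tf|\le C$. By Lemma 1(a), the features with $\sigma_i^2\ge p^{2/3}$ contribute at most $C\sqrt q\,p^{-2/3}$. By Lemma 1(d), the others contribute at most $CG(q)$.

*The norm.* Let $U=|Fz|$ and $D=\sum_i|F_i|^2z_i^2$. Decoupling, followed by the directional bound conditionally on $z'$, gives

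$$\|U\|_{2q}^2\le\|D\|_q+4\|\langle Fz,Fz'\rangle\|_q\le\|D\|_q+C\bar G(q)\|U\|_{2q}.\tag{12}$$

Let $k=\lceil q/L\rceil$. If $t\le L$, then $k\le8$. If $t>L$, then $|F_i|\le C/T_{ii}\le C(p_i^{-1}+p^{-2/3})$. In both cases,

$$\sum_{i\le k}|F_i|^2\le C\bar G(q)^2,\qquad|F_i|^2\le\xi:=C\bar G(q)^2/k\quad(i>k).$$

Let $D'$ be the part of $D$ with $i>k$, and put $\ell=L/3$. On $[0,\xi]$ we have $e^{\ell x/\xi}\le1+\ell e^\ell x/\xi$. By independence, $Ee^{\ell D'/\xi}\le\exp(\ell e^\ell ED'/\xi)$. Therefore

$$\|D'\|_q\le e^\ell ED'+Cq\xi/\ell\le C\big(p^{-1/3}\gamma^2+\bar G(q)^2\big).$$

Insert these bounds in (12) and solve for $\|U\|_{2q}$. ∎

## B Proofs

In B.1 and B.2 we write $b=b(t)$ and assume $n\ge K(\gamma^2+tb)$, so that $n\ge KN_t$. The absolute constant $K$ is chosen last, and no other constant depends on it.

### B.1 Proof for Theorem 1

We bound the full coefficient error, including any intercept.

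**Step 1: Interpolation.** Put $\alpha=1-\bar d/n$. For $0\le k\le n$, define, whenever the inverse exists,

$$H_k=\alpha(n-k)\Sigma+\sum_{j\le k}z^{(j)}z^{(j)T},\qquad e_k=H_k^{-1}\sum_{j\le k}z^{(j)}r^{(j)},\qquad\tau_k=\operatorname{tr}(\Sigma H_k^{-1}).$$

Then $e_0=0$, and $e_n$ is the regression error. The choice of $\alpha$ ensures that $1/(1+\tau_0)=\alpha$.

For $k\ge1$, the matrix $D_k=H_{k-1}-\alpha\Sigma$ depends only on the first $k-1$ samples. Call it *good* if $D_k\succeq n\Sigma/8$ and, in the case $t>L$, it also satisfies the conclusion of Lemma 6(a).

All $D_k$ are good except with probability $2e^{-t}$. Indeed, for $k\le\lceil n/2\rceil$ the regularizer alone gives $D_k\succeq n\Sigma/8$. For larger $k$, apply Lemma 4 once to the first $\lceil n/2\rceil$ rows. If $t>L$, also apply Lemma 6 to each $D_k$ with $s=t+\log n$. This is allowed because $s\le2t+\log(np)$ and $np\ge Kt$.

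Let $C_1$ be a constant fixed in Step 2. Call step $k$ *regular* if all earlier steps are regular, $D_k$ is good, and

$$|\tau_{k-1}-\tau_0|\le C_1\sqrt{t/n},\qquad|e_{k-1}|\le1.$$

Regularity of step $k$ is determined before sample $k$ is drawn. Let $\nu$ be the number of regular steps.

When we examine a regular step $k$ below, expectations are conditional on the past. We abbreviate

$$B=D_k^{-1},\qquad z=z^{(k)},\qquad h=z^TBz,\qquad\omega=\frac1{1+h}-\alpha.$$

**Step 2: The leverage is stable.** The matrix $\tilde B=\Sigma^{1/2}B\Sigma^{1/2}$ has norm at most $8/n$. Put $x=\Sigma^{-1/2}z$. The products $x_ix_l$ with $i<l$ are centered and orthonormal. The squares $x_i^2$ are independent, with variances at most $\sigma_i^{-2}$. Hence

$$\operatorname{Var}h\le C\Big(\|\tilde B\|_F^2+\sum_i\tilde B_{ii}^2\sigma_i^{-2}\Big)\le C\gamma^2/n^2,\qquad\|h\|_2\le C\gamma^2/n.$$

The identity $B-H_{k-1}^{-1}=\alpha B\Sigma H_{k-1}^{-1}$, applied twice, gives

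$$Eh-\tau_{k-1}=\alpha\operatorname{tr}\tilde B^2+O(\bar d/n^3)=O(1/n).$$

Since $|\omega|\le|h-\tau_0|$, we obtain

$$\|\omega\|_2\le(C_1+C)\sqrt{t/n}.\tag{13}$$

By the Sherman–Morrison formula,

$$\tau_k-\tau_{k-1}=\alpha\operatorname{tr}\tilde B^2-\frac{x^T\tilde B^2x}{1+h}+O(\bar d/n^3).$$

Because $0\le x^T\tilde B^2x\le8h/n$, this increment is bounded by $C/n$. Its conditional mean is $-E[\omega\,x^T\tilde B^2x]+O(n^{-2})$. By (13) and Cauchy–Schwarz, the absolute value of this mean is at most

$$\frac{C(C_1+C)}{Kn}\sqrt{t/n}+\frac C{n^2}.$$

Apply Azuma's inequality to the centered increments, set to zero at irregular steps. Except with probability $e^{-t}$,

$$|\tau_\nu-\tau_0|\le\Big(C+\frac{C(C_1+C)}K\Big)\sqrt{t/n}\le C_1\sqrt{t/n}.\tag{14}$$

The constants $C$ here do not depend on $C_1$. The last inequality follows by choosing first $C_1$ and then $K$ large.

**Step 3: The drift is small.** Put $e'=(\mathrm{Id}+\alpha B\Sigma)e_{k-1}$ and $\rho=r-z^Te'$. The Sherman–Morrison formula gives

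$$e_k=e'+\frac{Bz\rho}{1+h}.$$

We have $\|B\Sigma\|\le C/(n\sqrt p)\le1$, so $|e'|\le2$. Thus $a=(\theta_i+e'_i)_{i\ge1}/4$ lies in $\mathcal A$, and $|\rho|\le5(1+|a^Tz|)$. Lemmas 2 and 7 therefore apply to $\rho$ and $F=nB$.

Since $E[z\rho]=-\Sigma e'$, the first-order terms cancel:

$$E[e_k-e_{k-1}]=-\alpha^2(B\Sigma)^2e_{k-1}+E[Bz\rho\,\omega].$$

The first term has norm at most $C/(n^2\sqrt p)$. For unit $u$, Lemma 2 with $j=2$ gives $\|u^TBz\,\rho\|_2\le C/(n\sqrt p)$. By Cauchy–Schwarz and (13),

$$\big|E[e_k-e_{k-1}]\big|\le\frac Cn\sqrt{\frac t{np}}.\tag{15}$$

**Step 4: The martingale part.** At a regular step, let $X_k$ be $Fz\rho/(1+h)$ minus its conditional mean. At other steps let $X_k=0$. Lemma 1(c,e) and $1/p\le b$ give, for $1\le s\le8t$,

$$\bar G(s)R(s)\le Csb,\qquad p^{-1/3}R(s)^2\le Csb.$$

Let $q=\lceil t\rceil\le2t$. Apply Lemma 2 to $u^TF$ with exponent $j$, and to $F$ with exponent $2j$. Together with Lemma 7, this yields

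$$E|u^TX_k|^j\le C^jp^{-1}(jb)^{j-2}\qquad(2\le j\le q),$$

$$E|X_k|^{2j}\le C^j\gamma^2\big(j^2b^2+j\gamma^2b\big)^{j-1}\qquad(1\le j\le q).$$

Since $j^j\le e^jj!$, Lemma 3 applies with $V=C/p$, $\beta=Cb$, $\Gamma=C\gamma^2$ and $A=C(tb^2+\gamma^2b)$. Using $tb\le n$, we get

$$\max_k\Big|\sum_{j\le k}X_j\Big|^2\le C(nN_t+t^2b^2)$$

except with probability $e^{-t}$. Dividing the sum by $n$ and adding the drifts (15) gives

$$|e_\nu|\le C\,\mathcal E(n,t)\le1.\tag{16}$$

**Step 5: Conclusion.** Except with probability $4e^{-t}$, all $D_k$ are good and both (14) and (16) hold. If $\nu<n$, these facts would make step $\nu+1$ regular. Hence $\nu=n$, the matrix $H_n\succeq D_n$ is invertible, and (16) bounds the regression error. Replacing $t$ by $t+\log4$ and using Lemma 1(c) completes the proof. ∎

### B.2 Proof for Theorem 2

We prove the following for every $t\ge1$. For each of the quantities

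$$\gamma/\sqrt n,\qquad\sqrt{t/(np)},\qquad tb/n,$$

there is a game such that, with probability at least $e^{-C_*t}$, the solution is unique and the error is at least $c$ times that quantity. Here $C_*$ is absolute. The theorem follows by applying this at $t/(2C_*)$, choosing the largest quantity, and using Lemma 1(c).

Write $H=Z^TZ$. For a set of features $I$, let $y$ be the residual vector from regressing the sampled values of $v$ on the columns outside $I$. When $H$ is invertible, block inversion gives the Frisch–Waugh–Lovell identity

$$\hat\psi_I=(H^{-1})_{II}Z_I^Ty.\tag{17}$$

If $v$ does not depend on the features in $I$, then $\psi_I=0$ and $y$ is independent of $Z_I$.

**Step 1: The two Gaussian terms.** Split the features into classes $I_1,I_2,I_3$ according to their index modulo 3, with $1\in I_1$. Because the $p_i$ are ordered, their sums over the classes differ by at most $1/2$. Each sum is therefore at least $1/3$. The ordering also gives $\sum_{i\in I_1}1/p_i\ge\gamma^2/6$.

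Put $\chi_l=\prod_{i\in I_l}(1-2m_i)$, so that $0\le E\chi_l\le e^{-2/3}$. Take

$$v=\tfrac13(\chi_2-E\chi_2)(\chi_3-E\chi_3).$$

Then $1/14\le|v|\le1$ and $E[zv]=0$, and $v$ does not depend on $I_1$.

Fix $i\in I_1$ and use (17) with $I=\{i\}$. We have $E|\sum_k\Sigma^{-1/2}z^{(k)}v^{(k)}|^2\le n\bar d$. By Markov's inequality and Lemma 4, with probability at least $1/2$ the projection of the sampled values on the other columns has squared norm at most $12\bar d\le n/2000$. In that case at least $n/2$ entries of $y$ have magnitude in $[1/28,2]$. Condition on such a $y$.

Let $s\in\{1,\lceil t\rceil\}$, and let $Z_i'$ be an independent copy of $Z_i$. Form $s$ disjoint groups of $\lfloor n/(2s)\rfloor$ of these entries. Each group's contribution to $(Z_i-Z_i')^Ty$ is symmetric. Its variance is of order $np_i/s\ge1$, and its fourth moment is at most $C(np_i/s)^2$. By Paley–Zygmund, it exceeds $c\sqrt{np_i/s}$ with probability at least $c$. The groups are independent, and the remaining entries independently contribute a nonnegative amount with probability at least $1/2$. Hence

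$$P\big(|Z_i^Ty|\ge c\sqrt{snp_i}\big)\ge e^{-Cs}.$$

By Lemma 4 at a larger constant multiple of $s$, the matrix $H$ is invertible and $(H^{-1})_{ii}\ge1/(3np_i)$, except with half this probability. So the event

$$\Omega_{i,s}=\big\{H\text{ is invertible and }|\hat\psi_i|\ge c\sqrt{s/(np_i)}\big\}$$

has probability at least $e^{-Cs}$. Taking $i=1$ and $s=\lceil t\rceil$ gives the term $\sqrt{t/(np)}$.

Next, the variable $\sum_{i\in I_1}p_i^{-1}\mathbf 1_{\Omega_{i,1}}$ is at most $\sum_{I_1}p_i^{-1}$ and has mean at least $c\sum_{I_1}p_i^{-1}$. It therefore exceeds $c\gamma^2$ with probability at least $c$. This gives the term $\gamma/\sqrt n$.

**Step 2: Choosing the skewed features.** Let $K_0$ be a large constant, chosen after $C_2,C_3$ below. If $b\le K_0/p$, then $tb/n\le K_0\sqrt{t/(np)}$ and Step 1 suffices.

Otherwise choose $q\in[1,t]$ such that $G=G(q)$ and $R=R(q)$ satisfy $GR\ge qb/2$. Lemma 1(b) and $G\le\sqrt{3q}/p$ give

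$$G\ge cK_0\max\{1/p,\sqrt{q/p}\},\qquad R\ge K_0\sqrt q/4.\tag{18}$$

In particular $k=\lceil q/L\rceil\ge2$, and so $kL\le2q$.

Let $I^*$ be the set of features $i\le k$ with $p_i<\sqrt p$. By the ordering and (18), the odd and the even indices of $I^*$ each satisfy

$$\sum p_i^{-2}\ge\tfrac12\big(G^2-3q/p-p^{-2}\big)\ge G^2/4.$$

Restrict a maximizer in the definition of $R$ to the odd or to the even indices. One of the two restrictions is a vector $a\in\mathcal A$ with $\|a^Tz\|_q\ge(R-1)/2\ge R/3$. Let $I$ be the part of $I^*$ with the other parity.

**Step 3: A game with a large residual.** We use a Riesz-type product. For an angle $\phi_i$, put $\zeta_i=Ee^{\mathrm i\phi_im_i}$, so that $|\zeta_i|^2=1-2\sigma_i^2(1-\cos\phi_i)$. By the intermediate value theorem, we can choose $|\phi_i|\le\arcsin|a_i|$ with $\sin\phi_i/|\zeta_i|^2=a_i$. Define

$$v=\operatorname{Im}\prod_i\frac{e^{\mathrm i\phi_im_i}}{\zeta_i}.$$

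Since $|\zeta_i|^2\ge1-2\sigma_i^2a_i^2\ge4^{-2\sigma_i^2a_i^2}$, we have $|v|\le4$. Moreover,

$$\psi_i=\operatorname{Im}\frac{e^{\mathrm i\phi_i}-1}{\zeta_i}=\frac{\sin\phi_i}{|\zeta_i|^2}=a_i.$$

The game does not depend on $I$, and its residual satisfies $|r+a^Tz|\le8$.

By Lemma 1(c), $\|a^Tz\|_{2q}\le CR$. Paley–Zygmund applied to $|a^Tz|^q$ gives $P(|a^Tz|\ge R/6)\ge e^{-Cq}$. Markov's inequality gives $P(|a^Tz|>xR)\le x^{-q}$. Take $x$ to be a large constant and recall that $R\ge K_0/4$. After changing the sign of $v$ if necessary,

$$P(R/7\le r\le C_2R)\ge e^{-C_2q}\tag{19}$$

for an absolute constant $C_2$.

**Step 4: Large residuals survive the fit.** Let $O$ be the first $\ell=\lceil t/q\rceil$ rows, so that $t\le\ell q\le2t$. In this step all matrices omit the columns in $I$. Let $Z^O$ consist of the rows in $O$. Let $H^-$ and $e^-$ be the Gram matrix and coefficient error of the regression on the other rows. Consider four events.

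1. Every row in $O$ satisfies $R/7\le r\le C_2R$. By (19), this has probability at least $e^{-2C_2t}$.
2. $H^-\succeq n\Sigma/6$ and $|e^-|\le1$. This is independent of event 1. It has probability at least $1/2$, by Lemma 4 and Section B.1 applied to the features outside $I$ with confidence parameter 2. Those results apply because this feature set has $b(2)\le C/p$.
3. $|Z^Oe^-|\le C_3\sqrt t$. Given the other rows and event 2, the left side is a convex 1-Lipschitz function of $Z^O$ with second moment at most $\ell\le2t$. By Talagrand's inequality, it fails with conditional probability at most $e^{-2C_2t}/8$, for $C_3$ large.
4. $\|Z^O\Sigma^{-1/2}\|^2\le C_3N_t$. Append independent rows to $Z^O$ until there are $\lceil CN_t\rceil$ of them, and apply Lemma 4. This event also fails with probability at most $e^{-2C_2t}/8$.

All four hold together with probability at least $e^{-2C_2t}/4$, and they do not involve $Z_I$.

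Let $y$ be as in (17), and let $e^+$ be the coefficient error of that regression. Subtracting the two sets of normal equations gives $H^-(e^+-e^-)=(Z^O)^Ty_O$. Therefore

$$(\mathrm{Id}+\Pi)\,y_O=r_O-Z^Oe^-,\qquad\Pi=Z^O(H^-)^{-1}(Z^O)^T\succeq0.$$

On the four events, $\|\Pi\|\le6C_3/K$. By (18), $\sqrt t\le4\sqrt\ell R/K_0$. For large $K_0$ and $K$, it follows that

$$\sum_{j\in O}y_j\ge\frac{\ell R}7-C_3\sqrt{\ell t}-\sqrt\ell\,\|\Pi\|\big(C_2R\sqrt\ell+C_3\sqrt t\big)\ge\frac{\ell R}{10}.\tag{20}$$

**Step 5: The skewed features absorb the residuals.** Condition on everything except the mask entries in $O\times I$, and assume (20). Compare the configuration in which all these entries are one with the configuration in which all are zero. Each has probability at least $p^{k\ell}\ge e^{-4t}$. The corresponding values of $\Sigma_I^{-1}Z_I^Ty$ differ by $(\sum_Oy_j)(\sigma_i^{-2})_{i\in I}$, whose norm is at least $\ell RG/20\ge tb/40$. Hence

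$$P\big(|\Sigma_I^{-1}Z_I^Ty|\ge tb/80\big)\ge e^{-Ct}.$$

Apply Lemmas 4 and 6 to the full design, with $\lambda=0$ and $s$ a larger constant multiple of $t$. Their conclusions then hold together with the last event, still with probability at least $e^{-Ct}$.

On this intersection, $\Xi=n\Sigma_I(H^{-1})_{II}$ has diagonal entries at least $1/3$ and off-diagonal norm at most $1/10$. Its smallest singular value is thus at least $1/5$. By (17),

$$|\hat\psi_I-\psi_I|=\frac1n\big|\Xi^T\Sigma_I^{-1}Z_I^Ty\big|\ge\frac{tb}{400n}.$$

Dividing the game by 4 completes the proof. ∎

### B.3 Proof for Theorem 3

Recall that $M=1$, so that $N\ge(\gamma^2+t\,b(t))/\epsilon$. If $n\ge CN$, Theorem 1 applies and its error bound is at most $\epsilon$.

For the lower bound, take $n=\lfloor c_1N\rfloor$ with $c_1<1/2$. One of the two terms in (5) is at least $N/2$, so $\mathcal E(n,t)\ge\epsilon/\sqrt{2c_1}$. Fix $c_1$ so that the lower bound in Theorem 2 exceeds $\epsilon$. The hypotheses of that theorem hold once $\epsilon$ and $\delta$ are below an absolute constant. Hence $n^*(\epsilon,\delta)>n$. ∎

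### B.4 Proof for Equation (6) and Corollary 4

The bounds $G(q)\le\sum_i1/p_i\le\gamma^2$ and $R(q)\le Cq$ give $b(t)\le C\gamma^2$. For $q\le L$ we have $G(q)=1/p$, and for $q>L$ we have $G(q)\le\sqrt{2q/L}/p$. Lemma 1(b) then gives the rest of (6), because $\sqrt q/\log(eq)\le C\sqrt t/\log(et)$ for $q\le t$.

(a) Here $G(q)\le1/p+C\sqrt q$. Also $R(q)\le C\sqrt q$, since every $a\in\mathcal A$ has $|a|^2\le5$. Thus $b(t)\le C/p$, while $\gamma^2\asymp d+1/p$.

(b) If $t\ge p^{-1/2}$, then $\log(et)\ge L/2$, and (6) gives the upper bound. Otherwise $t\,b(t)\le Ct^{3/2}/p\le C/p^2\le C\gamma^2$, so the first term of (5) dominates.

For the lower bound, let $k=\lfloor\min\{t/L,1/(2p)\}\rfloor$. If $k\le1$, the claimed second term is at most a constant times the first. If $k\ge2$, take $q=kL\in[1,t]$, and let $a\in\mathcal A$ be the indicator of the first $k$ features. These features are all present with probability at least $p^k=e^{-q}$, so $R(q)\ge k/(2e)$. Also $G(q)\ge\sqrt k/(2p)$. Hence $b(t)\ge c\sqrt k/(pL)$. ∎

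### B.5 Proof for Proposition 5

Omit the intercept and put $F=\Sigma^{-1}$. Then $\tilde\psi-\psi$ is the mean of independent copies of $X=Fz\,v-\psi$. Talagrand's inequality gives $\|u^TFz\|_s\le C\sqrt s/p$ for unit $u$, and $\|Fz\|_s\le C(\gamma+\sqrt s/p)$.

By the bounded case of Lemma 2, the hypotheses of Lemma 3 hold with $q=\lceil t\rceil$, $V=\beta=C/p$, $\Gamma=C\gamma^2$ and $A=C(\gamma^2+p^{-2})$. With probability at least $1-e^{-t}$,

$$n^2|\tilde\psi-\psi|^2\le C\big(nN_t+t\gamma^2+t^2/p^2\big)\le CnN_t,$$

where the last step uses $n\ge t/p$. ∎
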